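# Review Costs and the Convergence of Learning by Doing

Claude

*Autonomous unpublished manuscript*

Keywords: decision theory, learning by doing, nearest neighbor rule, imperfect recall, status quo effects

**Abstract**

MacLeod (2003) shows that an individual who imitates her $k$ most similar experiences converges to optimal choice, provided she works out the correct response after every event. This paper finds exactly how much of that work is needed. The individual reviews her choices on a fixed schedule, $R(t)$ times by date $t$, and otherwise remembers only what she did. For fixed odd $k$ and any measurable optimal rule that is unique and not constant, her expected loss tends to zero if and only if $\sum_t t^{-1}(R(t)/t)^{(k+1)/2}=\infty$. Events may depend on the past, as long as their conditional laws stay within constant factors of one distribution that has a density with respect to a nonatomic doubling measure, such as Lebesgue measure. For i.i.d. events performance also converges almost surely. Under further regularity, a small review frequency $p$ yields a power law of learning with exponent of order $p^{(k+1)/2}$.

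## 1 Introduction

In the film *Memento*, Leonard acts on notes that he cannot remember writing. Some record careful investigation and others do not, and he trusts them all alike. Anyone who acts on precedent has a milder form of his problem. An unexamined choice becomes a precedent, and is then copied into further precedents. This paper asks how often one must stop and think if learning by doing is to reach the optimum nonetheless.

The starting point is Proposition 8 of MacLeod (2003). Events there are i.i.d. with a density on $\mathbb R^d$, and the individual follows the majority of her $k$ most similar experiences. Her expected utility converges to the optimum for every Borel measurable optimal rule. Although that paper is about the cost of thinking, this result requires her to determine the correct response after *every* event.

The literature on nearest neighbor rules has greatly relaxed the other hypotheses. Following Cover and Hart (1967) and Stone (1977), no density is needed in $\mathbb R^d$ (see Devroye, Györfi, and Lugosi (1996)). Pestov (2026) completes the characterization of the complete separable metric spaces in which every i.i.d. problem can be learned in this way. Dasgupta and So (2024) show that the average error of the one-neighbor rule vanishes for uniformly dominated dependent events in upper doubling spaces, while Blanchard (2022) shows that the rule fails for some learnable processes. In all of this work every stored event comes with an externally supplied label.

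At the other extreme is Poissonian coloring, in which each new point copies its nearest predecessor and nothing is ever corrected (Preater (2009), Aldous (2018), Basdevant, Blanc, Curien, and Singh (2023)). There, early accidents have permanent effects.

The present paper locates the boundary between these cases. If $R(t)$ choices have been reviewed by date $t$, convergence is equivalent to

$$\sum_{t\ge1}\frac1t\left(\frac{R(t)}t\right)^{(k+1)/2}=\infty .$$

Under the assumptions of Section 2, this holds separately for every problem whose optimal rule is unique and not constant. The criterion does not involve the dimension, the density or the shape of the optimal rule, and the schedule may be arbitrarily irregular. MacLeod's proposition is the Euclidean, i.i.d. case of the sufficiency half, with $R(t)=t$.

Related questions arise for statistical models trained on their own output. Dmitriev, Franck, Heinzler, and Sanyal (2025) give mistake bounds when old predictions are replayed as labels. Turgeman and Tirer (2026) give a sharp criterion for Gaussian estimation with a vanishing share of real data. The preprint *When Does Self-Consuming Training Match the Clean PAC Rate?* (2026) gives a divergence criterion for the existence of a consistent learner on classes of finite VC dimension. Here the procedure is given and the target is any measurable rule. Briend, Devroye, and Lugosi (2023) study majority copying from $k$ predecessors chosen at random rather than by similarity.

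Section 2 sets out the model, Section 3 states the criterion, and Section 4 gives the learning curve. Section 5 discusses the scope of the results. The proofs are in the appendix.

## 2 The Model

Events lie in a metric space $(\Omega,\rho)$, where $\rho$ measures dissimilarity and $B(x,r)$ denotes an open ball. The space carries a nonatomic Borel measure $\nu$ that is *doubling*: for some $A\ge2$,

$$0<\nu(B(x,2r))\le A\,\nu(B(x,r))<\infty\qquad\text{for all }x\in\Omega,\ r>0 .$$

Lebesgue measure on $\mathbb R^d$, with any norm, is the leading example. Let $\mu$ be a probability measure with an arbitrary density $f$ with respect to $\nu$.

Events $\omega^1,\omega^2,\dots$ arrive one per period, and $\mathcal F_t$ describes everything that has happened through date $t$. For some $\kappa\in(0,1]$ and all Borel sets $E$,

$$\kappa\,\mu(E)\le\Pr\{\omega^t\in E\mid\mathcal F_{t-1}\}\le\kappa^{-1}\mu(E).\tag{1}$$

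When $\kappa=1$ the events are i.i.d. When $\kappa<1$ they may respond to past events and choices. Each event receives an independent uniform tag in $[0,1]$, and ties in distance are resolved in favor of the smaller tag.

The choice set $Z$ is a finite product of copies of $\{0,1\}$. Utility $U(z|\omega)$ is bounded and Borel, and $\sigma^*(\omega)$ is a Borel selection of its maximizers. The problem is *nontrivial* if the maximizer is unique $\mu$-almost everywhere and $\sigma^*$ is not $\mu$-almost everywhere constant.

A *review schedule* is any fixed set $S$ of dates. Put $R(t)=|S\cap[1,t]|$.

**Definition 1** *Let $k=2m-1$. Under the* $k$-nearest neighbor rule with review schedule $S$, *the individual chooses $z^t$ at date $t$ and stores $\omega^t$ together with the* record

$$\hat z^t=\begin{cases}\sigma^*(\omega^t),&t\in S,\\ z^t,&t\notin S.\end{cases}$$

*For $t\le k$ she chooses by an independent uniform lottery on $Z$. For $t>k$ she chooses $z^t=\sigma_t(\omega^t)$, where $\sigma_t(\omega)$ is the coordinatewise majority of the records of the $k$ events nearest to $\omega$ among $\omega^1,\dots,\omega^{t-1}$.*

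Memory does not show whether a record was reviewed. The idea that actions are remembered better than the reasons for them is due to Hirshleifer and Welch (2002). The choice between following precedent and investigating a case also appears in Baker and Mezzetti (2012).

The expected loss at date $t$ is

$$\Delta^t=E\{U(\sigma^*(\omega^t)|\omega^t)-U(z^t|\omega^t)\}.$$

With i.i.d. events, performance after the history $H^t$ is $U(H^t)=\int U(\sigma_t(\omega)|\omega)\,d\mu$, and the optimum is $U^*=\int U(\sigma^*(\omega)|\omega)\,d\mu$. In that case $\Delta^t=U^*-E\,U(H^t)$.

## 3 Behavioral Implications

### 3.1 Review and Optimality in the Long Run

Define *effective experience* by

$$\Lambda(t)=\sum_{s=1}^t\frac1s\left(\frac{R(s)}s\right)^{m},\qquad m=\frac{k+1}2 .$$

**Proposition 2** *Under the assumptions of Section 2, the following hold for every odd $k$ and every review schedule.*

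1. *If $\Lambda(\infty)=\infty$, then $\Delta^t\to0$. If in addition $\kappa=1$, then $U(H^t)\to U^*$ almost surely.*
2. *If $\Lambda(\infty)<\infty$ and the problem is nontrivial, then $\liminf_t\Delta^t>0$. Moreover, for $\mu$-almost every $\omega$ there is positive probability that $\sigma_t(\omega)\ne\sigma^*(\omega)$ at every date $t>k$.*

To see why this series appears, consider a region in which a wrong habit has taken hold. A single corrected record is outvoted when $k\ge3$. The habit is broken when $m$ corrected records happen to lie close together, after which they are copied in their turn. Each doubling of experience makes the relevant neighborhood smaller and offers a new chance of such a coincidence. That chance is of order $(R(t)/t)^m$, and $\Lambda$ adds up these chances.

The proof must overcome two difficulties. Wrong records may invade a corrected region through a chain of imitations. Also, since $\sigma^*$ is only measurable, every neighborhood of an event may contain reviewed records that recommend the opposite action.

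### 3.2 Status Quo Effects

**Corollary 3** *Suppose that the problem is nontrivial and that, for large $t$, $R(t)$ lies between positive constant multiples of $t/(\log t)^\gamma$, where $\gamma\ge0$. Then $\Delta^t\to0$ if and only if $\gamma\le2/(k+1)$.*

**Proof.** The series $\sum_{t\ge2}t^{-1}(\log t)^{-\gamma m}$ diverges exactly when $\gamma m\le1$. ■

If each review has a fixed cost, the optimum can therefore be reached while the average cost of thinking tends to zero. The saving is limited, since no schedule with $R(t)=O(t^{1-\varepsilon})$ suffices. Consulting more precedents strengthens the status quo: when $\gamma=2/(k+1)$, an individual who uses $k$ precedents converges, and one who uses $k+2$ does not.

## 4 Learning Dynamics

Effective experience also governs the speed of learning. An upper bound on the loss requires some regularity, because learning a measurable rule can be arbitrarily slow. Let $d(\omega)$ be the distance from $\omega$ to the set $\{\sigma^*\neq\sigma^*(\omega)\}$. Call the problem *regular* if $\mu$ is itself doubling and there are $C',\theta>0$ with

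$$\mu\{\omega:\mu(B(\omega,d(\omega)))\le s\}\le C's^\theta\qquad\text{for all }s>0.\tag{2}$$

For example, $\Omega$ may be a convex body in $\mathbb R^d$, with a density bounded away from zero and infinity, and with decision boundaries contained in finitely many compact smooth hypersurfaces.

**Proposition 4** *Under the assumptions of Section 2:*

1. *If the problem is regular, there are $c_1,C_2>0$, independent of the schedule, such that $\Delta^t\le C_2e^{-c_1\Lambda(t)}$ for all $t>k$.*
2. *There are $p_0,C_1>0$, depending only on $A,k,\kappa$, with the following property. If the problem is nontrivial and $\limsup R(t)/t\le p_0$, then $\Delta^t\ge c_2e^{-C_1\Lambda(t)}$ for all $t>k$. Here $c_2>0$ may depend on the problem, the event process and the schedule.*

**Corollary 5** *If the problem is regular and nontrivial, and $R(t)/t\to p\in(0,p_0]$, then*

$$t^{-C_1p^m+o(1)}\le\Delta^t\le t^{-c_1p^m+o(1)} .$$

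**Proof.** In this case $\Lambda(t)=(p^m+o(1))\log t$. ■

Thus the loss lies between two power laws. For small $p$, the exponent is of order $p$ with one precedent, of order $p^2$ with three, and of order $p^3$ with five.

## 5 Discussion

The results describe a given procedure, and do not say that it is the best use of a review budget. An individual who knew which records had been reviewed could discard the rest, and one who could choose which events to review might do better too. The criterion applies when the origin of a precedent is forgotten and reviews follow the calendar.

The contribution concerns incomplete review. With complete review, the results cited in the introduction cover some environments excluded here, including arbitrary singular distributions in $\mathbb R^d$ and, for average error, processes that violate the lower bound in (1). Whether the criterion holds for every Borel distribution in $\mathbb R^d$ is left open, as is the exact constant in the exponent of Corollary 5.

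## A Appendix

One geometric idea used below appears in Lemma 2.1 of Basdevant, Blanc, Curien, and Singh (2023), for $k=1$, uniform events and no review; Preater (2009) has a related argument. An empty annulus lets one color fill a ball, after which an invader needs an improbably long chain of short steps. The induction in Section A.6 is that of the local lemma of Erdős and Lovász (1975).

### A.1 Preliminaries

Fix one coordinate of $Z$. From now on $\sigma^*$, $\sigma_t$, choices and records refer to that coordinate. Write $X_t=\omega^t$ and $\pi_t(x)=\Pr\{\sigma_t(x)\ne\sigma^*(x)\}$.

The function $\sigma_t$ is known at date $t-1$. By (1), $\Delta^t$ is therefore at most a constant times the sum, over coordinates, of $\int\pi_t\,d\mu$. In a nontrivial problem each coordinate also gives

$$\Delta^t\ge\kappa\int\Gamma(x)\pi_t(x)\,d\mu,\tag{3}$$

where $\Gamma$, the utility gap between the two best choices, is positive almost everywhere. Below, $c$ and $C$ are positive constants that depend only on $A,k,\kappa$ and may change from line to line.

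**Time scales.** *Generation* $j\ge0$ consists of the dates in $[2^j,2^{j+1})$. Let $\mathcal G_j=\mathcal F_{2^j-1}$ be the history before it. The generation of the current date $t$ is always denoted by $J$. Put

$$a_j=2^{-j}|S\cap[2^j,2^{j+1})|,\qquad \bar a_j=\sum_{s\le j}2^{-(j-s)/2}a_s .$$

Jensen's inequality gives $\bar a_j^m\le C\sum_{s\le j}2^{-(j-s)/2}a_s^m$. For a date $u$ in generation $j\ge1$ we have $a_{j-1}/4\le R(u)/u\le\bar a_j$, and the sum of $1/u$ over a generation lies in $[1/2,1]$. Hence

$$\sum_{j=i}^J\bar a_j^m\le C\Big(1+\sum_{j=i}^Ja_j^m\Big),\qquad c\sum_{j\le J}a_j^m-C\le\Lambda(t)\le\sum_{j\le J}\bar a_j^m.\tag{4}$$

In particular, $\Lambda(\infty)=\infty$ if and only if $\sum a_j^m=\infty$.

**Constants.** Choose, in this order,

$$w=\lceil4\log_2A\rceil,\quad M=m+3,\quad K=\lceil32ek/\kappa^2\rceil,\quad \delta\text{ such that }\frac1{4\delta}-1=4w(K+1).$$

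An integer $L_0\ge2w$, depending only on $A,k,\kappa$, is chosen in Lemma 7. Then put

$$v=\lceil\log_2(40A/\kappa)\rceil,\qquad q=v+w+L_0,\qquad\varepsilon_*=\kappa2^{-q}/(8A).$$

**Spatial scales.** Fix $x$ with $0<f(x)<\infty$, and let

$$r_i=\sup\{r:f(x)\nu(B(x,r))\le2^{-i}\},\qquad B_i=B(x,r_i),\qquad B_i^+=B(x,2r_i).$$

For large $i$ these radii are positive and finite, and they decrease to zero. They satisfy $f(x)\nu(B_i)\le2^{-i}<f(x)\nu(B_i^+)$. Four applications of doubling give $r_{i+w}\le r_i/8$.

The Lebesgue differentiation theorem for a doubling measure states that, for locally integrable $\phi$ and $\nu$-almost every $x$, the average of $|\phi-\phi(x)|$ over $B(x,r)$ tends to zero with $r$ (Heinonen (2001), Chapters 1–2). Apply it to $f$ and to $f\mathbf 1\{\sigma^*=\ell\}$ for $\ell=0,1$. For $\mu$-almost every $x$ we obtain an integer $j_0=j_0(x)$, with $2^{j_0}\ge4k$, such that for all $i\ge j_0$,

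$$\mu(B_i)\ge\frac{2^{-i}}{2A},\qquad\mu(B_i^+)\le2A\,2^{-i},\qquad\mu(B(y,\delta r_i))\ge c2^{-i}\ \text{ for all }y\in B_i,\tag{5}$$

$$\varepsilon_i:=2^i\mu(B_i\cap\{\sigma^*\ne\sigma^*(x)\})\le\varepsilon_*,\qquad\text{and }\varepsilon_i\to0.\tag{6}$$

The last inequality in (5) uses $B(y,\delta r_i)\subset B_i^+\subset B(y,3r_i)$, and its constant depends only on $A$ and $\delta$. The integer $j_0$ can be chosen measurably in $x$, and any larger integer also serves. We fix such an $x$.

**Steering.** Suppose that, for finitely many dates $u$, we are given sets $F_u$ and constants $p_u>0$ with $\Pr\{X_u\in F_u|\mathcal F_{u-1}\}\ge p_u$. The *steered law* $\tilde P$ has density

$$\prod_u\frac{\mathbf 1\{X_u\in F_u\}}{\Pr\{X_u\in F_u|\mathcal F_{u-1}\}}.$$

At a steered date, the law of $X_u$ given the past is conditioned on $F_u$. At other dates it is unchanged, and tags remain uniform. For every event $E$,

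$$\Pr\{E,\text{ and }X_u\in F_u\text{ for all steered }u\}\ge\tilde P(E)\prod_up_u.\tag{7}$$

The same holds conditionally on a history that precedes all steered dates.

### A.2 Imitation Travels Slowly

A *lineage* of $(x,t)$ is a sequence of nodes $(y_l,t_l)$, $0\le l\le N$, with $N\ge1$ and increasing dates, such that:

- $(y_N,t_N)=(x,t)$, and $y_l=X_{t_l}$ for $l<N$;
- for $l\ge1$, the event dated $t_{l-1}$ is one of the $k$ nearest to $y_l$ among those dated before $t_l$.

Let $D$ be a set of dates, $i\ge j_0$, $L=g-i\ge L_0$ and $h=\lfloor(i+g)/2\rfloor$. Call a date $u$ *active* if $2^i\le u<2^{g+1}$, $u\notin D$ and $X_u\in B_i^+$. Let $W^D(i,g)$ be the event that at least one of the following occurs.

- *A gap.* For some $s\in[i,h]$ and $y\in B_s$, fewer than $k$ active dates of generation $g-1$ have events at distance at most $2\delta r_s$ from $y$.
- *A long chain.* There are active dates $2^{i+1}\le u_0<\dots<u_{KL}$ such that each $X_{u_{l-1}}$ is one of the $k$ events nearest to $X_{u_l}$ among the active dates before $u_l$. If there are fewer than $k$ such dates, all of them count as nearest.

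This event belongs to $\mathcal G_{g+1}$. Write $W$ for $W^\emptyset$.

**Lemma 6** *Let $j\ge i+L_0$. Suppose that a lineage of $(x,t)$ has $y_0\notin B_i$, $t_1\ge2^j$ and $t_1,\dots,t_{N-1}\notin D$. Then $W^D(i,g)$ occurs for some $g\in[j,J]$.*

**Proof.** Suppose there is no gap for any such $g$. By dropping initial nodes we may assume that $y_1,\dots,y_N\in B_i$. Let $g_l$ be the generation of $t_l$, and put $h_l=\lfloor(i+g_l)/2\rfloor$. Let $n\ge1$ be the first index with $y_n\in B_{h_n}$; it exists because $y_N=x$. Put $g=g_n$, $h=h_n$ and $L=g-i$.

If $1\le l\le n$ and $y_l\in B_s$ with $s\in[i,h]$, then $s\le h_l$ by the choice of $n$. The absence of a gap for $g_l$ gives $\rho(y_{l-1},y_l)\le2\delta r_s$.

Now take $s\in\{i,i+w,i+2w,\dots\}$ with $s+w\le h$. Followed backward from $y_n$ to $y_0$, the lineage starts within $r_s/8$ of $x$ and eventually leaves $B_s$. Each step from a node in $B_s$ has length at most $2\delta r_s$. So at least $1/(4\delta)-1=4w(K+1)$ of the nodes $y_1,\dots,y_{n-1}$ lie in the shell $\{r_s/2\le\rho(x,\cdot)<r_s\}$.

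These shells are disjoint, and there are $\lfloor L/(2w)\rfloor\ge L/(4w)$ of them. Hence $n-1\ge KL+1$. The dates $t_1,\dots,t_{n-1}$ are active, and removing inactive dates preserves the neighbor relations between them. They therefore contain a long chain. ■

**Lemma 7** *The constant $L_0$ can be chosen so that the following holds. Let $D$ contain at most half of each generation from $i$ on. Let $P$ be the original or a steered law. Suppose that at each date $u\ge2^i$ outside $D$, the conditional law of $X_u$, restricted to $B_i^+$, lies between $\kappa\mu$ and $2\kappa^{-1}\mu$. Then*

$$P\{W^D(i,g)\mid\mathcal G_i\}\le2^{-ML}.$$

*More generally, let $\alpha\le i$, and let $D'\subset D$ be a finite set of dates $u\ge2^\alpha$ at which $P\{X_u\in E|\mathcal F_{u-1}\}\le\beta$. Then*

$$P\{W^D(i,g),\text{ and }X_u\in E\text{ for all }u\in D'\mid\mathcal G_\alpha\}\le\beta^{|D'|}2^{-ML}.$$

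**Proof.** For each $s\in[i,h]$, choose a maximal $\delta r_s$-separated subset of $B_s$. By doubling it has at most $C$ points. Then $W^D(i,g)$ is covered by elementary events of two kinds:

(a) a specified ball $B(y,\delta r_s)$, centered at one of these points, receives fewer than $k$ active dates of generation $g-1$;

(b) specified dates $u_0<\dots<u_N$, with $N=KL$, form a long chain.

Regard inactive dates as blank. Each elementary event is preserved when a date is made blank, unless it is one of the specified dates in (b).

*Comparison with independent draws.* Let $P_0$ be the law under which the dates in $[2^i,2^{g+1})\setminus D$ are independent. Each receives a tagged event according to the subprobability $\kappa\mu|_{B_i^+}$, and is otherwise blank. Starting from the last date, replace the actual draws one at a time by these independent draws and integrate them out. At date $u$, given the past, the integrand is a nonnegative function $\phi$ of the draw at $u$.

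At an unspecified date outside $D$, $\phi$ is largest at a blank. The lower bound $\kappa\mu$ then shows that the replacement cannot decrease its expectation. At a specified date, $\phi$ vanishes at a blank, so the replacement costs a factor of at most $2\kappa^{-2}$. A date in $D'$ enters only through $\mathbf 1\{X_u\in E\}$, and contributes a factor of at most $\beta$. The remaining dates do not enter. It thus suffices to bound the sum of the $P_0$-probabilities, with those of kind (b) multiplied by $(2\kappa^{-2})^{N+1}$.

*Gaps.* By (5), the count in (a) is binomial with mean at least $c2^{g-h}\ge c2^{L/2}$. The events of kind (a) have total probability at most $C(L+1)\exp(-c2^{L/2})$.

*Chains.* There are at least $u_l/8$ dates in $[2^i,u_l)\setminus D$, since the generation before that of $u_l$ supplies this many. Consider the event that $u_1,\dots,u_N$ are active and linked as required. It is invariant under permutations of the draws before $u_1$. Conditionally on it, each earlier draw is equally likely to be one of the at most $k$ neighbors of $X_{u_1}$. So the link from $u_0$ has conditional probability at most $8k/u_1$.

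Repeating this argument bounds the probability of (b) by $\mu(B_i^+)\prod_{l=1}^N(8k/u_l)$. There are at most $2^{g+1}$ choices of $u_0$, and the sum of $1/u$ over $[2^{i+1},2^{g+1})$ is at most $L$. The total contribution of chains is therefore at most

$$(2\kappa^{-2})^{N+1}\,4A\,2^L\,\frac{(8kL)^N}{N!}\le8A\kappa^{-2}\,2^L\Big(\frac{16ek}{\kappa^2K}\Big)^{KL}\le8A\kappa^{-2}\,2^{-(K-1)L}.$$

Since $K\ge M+2$, the two contributions sum to at most $2^{-ML}$ for all sufficiently large $L$. ■

### A.3 Where a Choice Comes From

Suppose $\sigma_t(x)=\ell$. Construct its *trace* by moving backward from the node $(x,t)$. At a node dated after $k$ where the choice is $\ell$, at least $m$ neighbors have record $\ell$. If one of them is unreviewed, move to it; the choice there was also $\ell$. Otherwise stop, and call the current node a *source*. Stop also on reaching a date at most $k$. A source has at least $m$ reviewed neighbors with record $\ell$.

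Fix $\ell$ and a set $D_0\subset S$ that contains at most a quarter of each generation from $j_0$ on. For $g\ge j_0+L_0$, let $\mathcal B_g$ be the following family of events, where $D$ ranges over the $m$-element subsets of $(S\setminus D_0)\cap[1,2^{g+1})$:

(I) $X_u\in B_{g-L_0}\cap\{\sigma^*=\ell\}$ for all $u\in D$;

(II) for a given $i\in(j_0,g-L_0]$, $X_u\in B_{i-1}\cap\{\sigma^*=\ell\}$ for all $u\in D$, and $W^{D\cup D_0}(i,g)$ occurs;

(III) $W^{D_0}(j_0,g)$ occurs.

All of these belong to $\mathcal G_{g+1}$. Each event $E$ has a *starting generation* $\alpha(E)\le g$. In (I) it is the generation of $\min D$, in (II) it is the smaller of that generation and $i$, and in (III) it is $j_0$. Put $e_i=2^i\mu(B_i\cap\{\sigma^*=\ell\})\le2A$.

**Lemma 8** *Suppose that the trace of $(x,t)$ ends at a source in generation $j\ge j_0+L_0$, and that the source's neighbors with record $\ell$ are dated outside $D_0$. Then an event of $\mathcal B_g$ occurs for some $g\in[j,J]$.*

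*Moreover, let $P$ be the original or a steered law, satisfying (1) at all dates outside $D_0$. There are numbers $p(E)\ge P\{E|\mathcal G_{\alpha(E)}\}$ such that*

$$\eta_g:=\sum_{E\in\mathcal B_g}p(E)\,2^{(g-\alpha(E))/2}\le C\bar a_g^m\sum_{i=j_0}^ge_i^m2^{-(g-i)}+2^{-(g-j_0)}.\tag{8}$$

**Proof.** Let $D$ be the dates of $m$ of the source's neighbors with record $\ell$, and let $y_0$ be the one farthest from $x$. If $y_0\in B_{j-L_0}$, then (I) occurs with $g=j$. Otherwise take the least $i\in[j_0,j-L_0]$ with $y_0\notin B_i$. The point $y_0$ followed by the trace is a lineage. Its intermediate dates are unreviewed, so they avoid $D\cup D_0$. Lemma 6 gives (III) if $i=j_0$, and (II) if $i>j_0$.

For the bound, let $g(u)$ be the generation of $u$. The definition of $\bar a_g$ gives

$$\sum_D\prod_{u\in D}2^{(g-g(u))/2}\le(2^g\bar a_g)^m .$$

For (I) take $p(E)=(\kappa^{-1}e_{g-L_0}2^{-(g-L_0)})^m$. These events contribute at most $C\bar a_g^me_{g-L_0}^m$.

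Since $2^{j_0}\ge4m$, Lemma 7 applies to $D\cup D_0$. For (II), with $L=g-i$, it allows $p(E)=(\kappa^{-1}e_{i-1}2^{-(i-1)})^m2^{-ML}$. The events with a given $i$ contribute at most

$$(\kappa^{-1}e_{i-1}2^{L+1}\bar a_g)^m\,2^{-ML+L/2}\le C\bar a_g^me_{i-1}^m2^{-L}.$$

For (III) take $p(E)=2^{-M(g-j_0)}$. Adding the three types gives (8). ■

### A.4 Fresh Starts

In this subsection and the next, name the actions so that $\sigma^*(x)=0$. For $i\ge j_0$ put

$$O_i=B_{i+v},\qquad Q_i=B(x,r_{i+v}/3),\qquad i'=i+v+w .$$

Then $B_{i'}^+\subset Q_i$ and $i'+L_0=i+q$. By (1), (5) and the choice of $v$,

$$\Pr\{X_u\in O_i|\mathcal F_{u-1}\}\le2^{-i}/20.\tag{9}$$

Let $E_i$ be the event that nothing falls in $O_i$ before generation $i$. A *fresh start* at $i$ is the event $N_i\in\mathcal G_{i+q}$ that $E_i$ occurs and:

(i) at least $m$ events fall in $O_i$ before generation $i+q$, all of them lie in $Q_i\cap\{\sigma^*=0\}$, and the first $m$ are reviewed;

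(ii) $\sum_{h\ge1}8^h\Pr\{W(i',i+q+h-1)\mid\mathcal G_{i+q}\}\le1$.

The fresh start *fails with delay* $h\ge1$ if $W(i',i+q+h-1)$ occurs. It *lasts* if it fails with no delay.

On $N_i$, every record in $O_i$ dated before generation $i+q$ equals $0$. This is clear for the reviewed records, which include the first $m$. Any two points of $Q_i$ are closer to each other than either is to a point outside $O_i$. So each later arrival has its $m$ nearest neighbors in $Q_i$, and by induction its choice is $0$.

**Lemma 9** *For $j_0\le j\le J$, the probability that there is no lasting fresh start at any $i\in[j,J-q]$ is at most $C\exp(-c\sum_{i=j}^Ja_i^m)$.*

**Proof.** Put $b_i=2^{-im}\binom{2^ia_i}{m}$. Then $(a_i/m)^m-2^{-im}\le b_i\le1$.

*Step 1: there is a constant $c_0>0$ with $\Pr\{N_i|\mathcal G_i\}\ge c_0b_i$ on $E_i$.* Choose a set $D$ of $m$ reviewed dates in generation $i$. Steer the dates in $[2^i,2^{i+q})$ as follows. Dates in $D$ go into $Q_i\cap\{\sigma^*=0\}$. Other dates before $\max D$ avoid $O_i$. Dates after $\max D$ avoid $O_i\setminus Q_i$. By (5), (6) and (9), the product in (7) is at least

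$$\big(\kappa2^{-i'}/(4A)\big)^m\,(1-2^{-i}/20)^{2^{i+q}}\ge c2^{-im}.$$

After $\max D$, steering multiplies the conditional law on $Q_i$ by a factor between $1$ and $2$. Given $\mathcal G_i$, the steered probability that one of the steered dates falls in $Q_i\cap\{\sigma^*=1\}$ is thus at most $2^{i+q}\cdot2\kappa^{-1}\varepsilon_*2^{-i-v}\le1/4$. On $E_i$, condition (i) holds unless this happens.

The steered and original laws agree conditionally on $\mathcal G_{i+q}$. By Lemma 7, applied at $i'$ with no dates removed, the steered expectation of the sum in (ii), given $\mathcal G_i$, is at most

$$\sum_{h\ge1}8^h2^{-M(L_0+h-1)}\le1/16 .$$

By Markov's inequality, (i) and (ii) hold together with steered probability at least $1/2$. The steering requirements for different $D$ are disjoint, because $D$ consists of the first $m$ visits to $O_i$. Summing (7) over $D$ proves the claim.

Now choose a residue class modulo $q$, and let $I$ be its intersection with $[j,J-q]$. The class can be chosen so that

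$$\beta:=\sum_{i\in I}b_i\ge c\sum_{i=j}^Ja_i^m-C .$$

*Step 2: enough of the balls are empty.* For $u$ in generation $s$, put $\zeta_u=\sum_{i\in I,\,i>s}b_i\mathbf 1\{X_u\in O_i\}$. Then $\sum_{i\in I}b_i\mathbf 1_{E_i^c}\le\sum_u\zeta_u$. The partial sum of $\zeta_u$ through index $i$ is at most $i-s$, so telescoping gives

$$e^{\zeta_u/2}-1\le\sum_{i\in I,\,i>s}\frac{b_i}2\,e^{(i-s)/2}\,\mathbf 1\{X_u\in O_i\}.$$

Successive conditioning and (9) yield

$$\log E\exp\Big(\frac12\sum_u\zeta_u\Big)\le\sum_{i\in I}\frac{b_i}{40}\sum_{n\ge1}\Big(\frac{\sqrt e}2\Big)^n\le\frac\beta8 .$$

Hence $\sum_{i\in I}b_i\mathbf 1_{E_i}\ge\beta/2$, except with probability at most $e^{-\beta/8}$.

*Step 3: there are many fresh starts.* Whether $N_i$ occurs is known before the next generation in $I$ begins. Step 1 and successive conditioning give

$$E\exp\Big(\sum_{i\in I}\big(\tfrac12c_0b_i\mathbf 1_{E_i}-\mathbf 1_{N_i}\big)\Big)\le1 .$$

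With Step 2, this shows that $I$ contains more than $c_0\beta/8$ fresh starts, except with probability at most $e^{-\beta/8}+e^{-c_0\beta/8}$.

*Step 4: one of them lasts.* List the fresh starts in $I$ as $i_1<i_2<\cdots$. Each $i_l+q$ is a stopping time for $(\mathcal G_s)$. By (ii), given the history at that time, the $l$th start fails with delay $h$ with probability at most $8^{-h}$. Such a failure is known by the stopping time $i_{l+h}+q$, because $i_{l+h}\ge i_l+h$.

Suppose there are at least $n$ starts and the first $n$ all fail. Begin with start number $1$, choose a delay $h_1$ with which it fails, move to start number $1+h_1$, and continue until the number exceeds $n$. This produces delays with $h_1+\dots+h_r\ge n$. By successive conditioning, a specified sequence of such failures has probability at most $8^{-(h_1+\dots+h_r)}$. There are $2^{s-1}$ sequences of positive integers with sum $s$. The probability in question is therefore at most $\sum_{s\ge n}2^{s-1}8^{-s}\le4^{-n}$. Taking $n=\lfloor c_0\beta/8\rfloor+1$ completes the proof. ■

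### A.5 Proofs of Convergence

Use Lemma 8 with $\ell=1$ and $D_0=\emptyset$, so that $e_i=\varepsilon_i$. Suppose that $\sigma_t(x)=1$ and that there is a lasting fresh start at some $i\in[j,J-q]$.

The trace of $(x,t)$ cannot reach a date before $2^{i+q}$. Its latest such node would have record $1$, and so would lie outside $O_i\supset B_{i'}$. Lemma 6 would then give $W(i',g)$ for some $g\ge i+q$, and the start would not last. The trace therefore ends at a source in generation $i+q$ or later, and an event of $\mathcal B_g$ occurs for some $g\in[j+q,J]$. Lemmas 8 and 9 give, for $j_0\le j\le J$,

$$\pi_t(x)\le C\exp\Big(-c\sum_{i=j}^Ja_i^m\Big)+\sum_{g=j+q}^J\eta_g.\tag{10}$$

By (4), (6) and (8),

$$\sum_{g=j+q}^J\eta_g\le o(1)\Big(1+\sum_{i=j}^Ja_i^m\Big)\qquad\text{as }j\to\infty,\text{ uniformly in }J.\tag{11}$$

**Proof of Proposition 2, part 1.** Fix $\Theta\ge1$. For large $J$, let $j$ be the largest integer with $\sum_{i=j}^Ja_i^m\ge\Theta$. This sum is at most $\Theta+1$, and $j\to\infty$ with $J$ because $\sum a_i^m=\infty$. By (10) and (11), $\limsup_t\pi_t(x)\le Ce^{-c\Theta}$. Since $\Theta$ is arbitrary, $\pi_t(x)\to0$ for almost every $x$. Bounded convergence gives $\Delta^t\to0$.

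Now let $\kappa=1$. Divide the generations into consecutive blocks $[s_n,s_{n+1})$, with $s_1=1$, on each of which the sum of $a_i^m$ lies in $[\Theta,\Theta+1]$. Note that $s_n\ge n$, and put $\tau_n=\lfloor s_n/2\rfloor$. If $j_0(x)>\tau_n-w$, let $F_n(x)$ be empty. Otherwise let $F_n(x)$ be the event that at least one of the following occurs:

- there is no lasting fresh start in $[s_n,s_{n+1}-1-q]$;
- for some $g\in[s_n+q,s_{n+2})$, an event of $\mathcal B_g$ occurs that is of type (I), or of type (II) with $i>g/2$.

These events are jointly measurable in $x$ and the outcome, since gaps can be tested on a countable dense set. Put $Y_n=\mu\{x:F_n(x)\text{ occurs}\}$.

By the proof of Lemma 8, the omitted members of $\mathcal B_g$ have total probability at most $C2^{-g/2}+2^{-(g-j_0)}$. For almost every $x$, only finitely many of them occur, almost surely. The argument for (10) then shows that, for all large $n$, an error at $x$ during block $n+1$ implies $F_n(x)$. Fubini's theorem and bounded convergence give

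$$\limsup_t\mu\{\sigma_t\ne\sigma^*\}\le\limsup_nY_n\qquad\text{almost surely.}\tag{12}$$

Lemma 9, (11) and Fatou's lemma give $\limsup_nEY_n\le Ce^{-c\Theta}$.

It remains to bound the variance of $Y_n$. The event $F_n(x)$ depends only on the dates, locations and tags of the events in $B^+_{\tau_n}(x)$. This includes condition (ii), since with i.i.d. events its conditional probabilities are obtained by integrating out the future draws.

If the balls for $x$ and $x'$ meet and the ball for $x$ has the larger radius, then $x'\in B(x,4r_{\tau_n}(x))\subset B_{\tau_n-w}(x)$. Among points with $j_0\le\tau_n-w$, such pairs have $\mu\otimes\mu$-measure at most $C2^{-\tau_n}$.

Suppose instead that the balls, $B$ and $B'$, are disjoint. Let $\phi$ and $\psi$ be square integrable functions of one tagged event that are constant off $B$ and off $B'$ respectively. Subtracting constants, we may assume they vanish there. Then

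$$\operatorname{Cov}(\phi,\psi)=-E\phi\,E\psi,\qquad(E\phi)^2\le\frac{\mu(B)}{1-\mu(B)}\operatorname{Var}\phi,$$

and likewise for $\psi$. For large $n$ their correlation is thus at most $C2^{-\tau_n}$ in absolute value.

For a sequence of independent pairs $(V_u,V'_u)$, the maximal correlation between functions of $(V_u)_u$ and functions of $(V'_u)_u$ equals the supremum of the maximal correlations of the individual pairs. This is Theorem 1 of Witsenhausen (1975), extended from finite sequences by $L^2$ approximation. Apply it with $V_u$ equal to the tagged event at date $u$ if it lies in $B$ and blank otherwise, and with $V_u'$ defined in the same way from $B'$. The indicators of $F_n(x)$ and $F_n(x')$ then have covariance at most $C2^{-\tau_n}$.

It follows that $\operatorname{Var}Y_n\le C2^{-n/2}$. By Chebyshev's inequality and the Borel–Cantelli lemma, $Y_n-EY_n\to0$ almost surely. Letting $\Theta\to\infty$ through the integers in (12) gives $\mu\{\sigma_t\ne\sigma^*\}\to0$ almost surely. This holds for each coordinate and utility is bounded, so $U(H^t)\to U^*$ almost surely. ■

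**Proof of Proposition 4, part 1.** Take $\nu=\mu$ and $f=1$, so that (5) holds for every $x$ and every $i\ge1$. Put $\lambda=\sum_{i\le J}a_i^m$, $j_0=\lceil\lambda/4\rceil$ and $j=2j_0$. By enlarging $C_2$, we may assume that $\lambda$ is large enough to give $2^{j_0}\ge4k$ and $j\le J$.

If $\mu(B(x,d(x)))>2^{-j_0}$, then $r_i\le d(x)$ and $\varepsilon_i=0$ for all $i\ge j_0$. For such $x$, (8) and (10) give

$$\pi_t(x)\le Ce^{-c(\lambda/2-2)}+2\cdot2^{-j_0}.$$

By (2), the remaining $x$ have measure at most $C'2^{-\theta j_0}$. Finally, $\Lambda(t)\le C(1+\lambda)$ by (4). ■

### A.6 Proofs of Persistence

**Proof of Proposition 4, part 2.** Choose a coordinate of $\sigma^*$ that is not almost everywhere constant. Fix $x$ as in Section A.1, and now take $\ell=\sigma^*(x)$.

The hypothesis gives $\limsup a_j\le2p_0$ and $\limsup\bar a_j\le7p_0$. Take $p_0\le1/10$, and enlarge $j_0$ so that $a_j\le1/4$ for all $j\ge j_0$. The right side of (8) is at most $C\bar a_g^m+2^{-(g-j_0)}$. If $p_0$ is small enough in terms of $A,k,\kappa$, there is $j_1\ge j_0+L_0$ such that this is at most $1/4$ for all $g\ge j_1$.

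Let $D_0=S\cap[1,2^{j_1})$, and steer the events at these dates into $\{\sigma^*\neq\ell\}$. In the same way, steer the $k$ initial lotteries to give $1-\ell$. The resulting law $\tilde P$ satisfies (1) outside $D_0$, and $\Pr\ge c(x)\tilde P$ for some $c(x)>0$.

Under $\tilde P$, every record before generation $j_1$ is $1-\ell$. Suppose that $\sigma_s(x)=\ell$ for some $s\in(k,t]$. Its trace must end at a source in generation $j_1$ or later, whose neighbors with record $\ell$ are dated outside $D_0$. By Lemma 8, an event of $\mathcal B_g$ occurs for some $g\in[j_1,J]$.

Let $P_g$ be the steered probability that no event of $\mathcal B_{j_1},\dots,\mathcal B_{g-1}$ occurs, with $P_g=1$ for $g\le j_1$. The event defining $P_\alpha$ belongs to $\mathcal G_\alpha$. Hence, for $g\ge j_1$,

$$P_g-P_{g+1}\le\sum_{E\in\mathcal B_g}p(E)P_{\alpha(E)}.$$

If $P_{s+1}\ge\frac34P_s$ for all $s<g$, then $P_\alpha\le2^{(g-\alpha)/2}P_g$ for all $\alpha\le g$. It follows that $P_{g+1}\ge(1-\eta_g)P_g\ge\frac34P_g$. By induction this holds for every $g\ge j_1$. Using (4),

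$$P_{J+1}\ge\exp\Big(-2\sum_{g=j_1}^J\eta_g\Big)\ge c\,e^{-C_1\Lambda(t)}.$$

For almost every $x$ there is therefore $c'(x)>0$ such that

$$\Pr\{\sigma_s(x)\ne\sigma^*(x)\text{ for all }s\in(k,t]\}\ge c'(x)\,e^{-C_1\Lambda(t)}\qquad\text{for all }t>k.\tag{13}$$

The measurable function $\inf_{t>k}e^{C_1\Lambda(t)}\pi_t(x)$ is thus positive almost everywhere, and (3) gives the result. ■

**Proof of Proposition 2, part 2.** If $\Lambda(\infty)<\infty$, then $a_j\to0$ by (4), and so $R(t)/t\to0$. Proposition 4 gives $\Delta^t\ge c_2e^{-C_1\Lambda(\infty)}>0$ for all $t>k$. Letting $t\to\infty$ in (13) proves the last assertion. ■
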